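\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Def}{Definition}

\newcommand{\A}{\bm A}
\newcommand{\D}{\bm D}
\newcommand{\R}{\bm R}
\newcommand{\Q}{\bm Q}
\newcommand{\bH}{\bm H}
\newcommand{\bP}{\bm P}
\newcommand{\ba}{\bm a}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\q}{\bm q}
\newcommand{\one}{\bm 1}
\newcommand{\G}{\mathcal G}
\newcommand{\Prob}{{\sf Pr}}

\title{Learning Confusion Matrices by Successive Projection:\\ A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced labels can be merged once the error pattern of each annotator is known. Ibrahim, Fu, Kargas and Huang showed that, in the Dawid-Skene model, these patterns can be estimated from pairwise co-occurrences by the successive projection algorithm (SPA). Their main theorem rests on the robustness of SPA to noise. The existing proofs of robustness follow the algorithm by induction and control the geometry of a perturbed simplex at every step. We give a self-contained proof that needs no induction and no matrix perturbation theory. Markov's inequality assigns a nonempty set of vertices to each step, a sum of squares shows that all pivots are large enough to make these sets disjoint, and the pigeonhole principle finishes. The argument tolerates more noise than the Gillis-Vavasis theorem that it replaces. It also makes explicit how the error depends on the class prior and on the number of annotators, and we show that neither dependence can be removed. A short direct proof of the companion identifiability theorem is included.
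\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
In the model of Dawid and Skene \cite{ds}, each annotator is described by a confusion matrix, which has to be learned without access to any true label. Tensor methods do this from the joint responses of three annotators or groups of annotators \cite{zhang,traganitis}. Ibrahim, Fu, Kargas and Huang \cite{ifkh} showed that pairs suffice if every class has a reliable annotator. The normalized columns of the co-occurrence matrices then lie near a simplex whose vertices are the columns of the unknown confusion matrix, and the \emph{successive projection algorithm} (SPA) \cite{araujo} finds the vertices.

Their main result \cite[Theorem~1]{ifkh} bounds the error of this estimator for finitely many samples. Its proof combines a quoted concentration bound, a lemma on column normalization, and the robustness theorem of Gillis and Vavasis \cite{gv}. Most of the difficulty is in the last ingredient.

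\medskip
\noindent{\bf Contributions.}
We prove the error bound, including the robustness of SPA, from elementary facts and McDiarmid's inequality. The new idea is to avoid showing, one step at a time, that SPA lands near a single new vertex. We attach to each step a \emph{set} of candidate vertices, and show only that these sets are nonempty and disjoint. There are as many steps as vertices, so each set is a singleton. The whole analysis of SPA takes about a page (Sec.~\ref{app:spa}). The normalization lemma is also unnecessary once the samples are centered at their conditional means.

We also give a direct proof of the identifiability theorem for sufficiently scattered annotators \cite[Theorem~3]{ifkh}. The results of \cite{ifkh} on randomly generated annotators (Theorems~2 and~4 there) are not treated.

\section{Background}

\noindent{\bf The Dawid-Skene Model.}
An item has a hidden class $Y\in\{1,\ldots,K\}$, where $K\ge2$. The responses $X_1,\ldots,X_M$ of the annotators are independent given $Y$. The parameters are
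\[
\A_m(j,k)=\Prob(X_m=j\mid Y=k),\qquad \bm d(k)=\Prob(Y=k),\qquad \D={\rm Diag}(\bm d).
\]
Items are independent and identically distributed, and their assignment to annotators is fixed in advance. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a column, and $\kappa=\sigma_{\max}/\sigma_{\min}$ for the condition number.

\medskip
\noindent{\bf Prior Art.}
The closest earlier work is that of Gillis and Vavasis \cite{gv}. They analyze one step of SPA by maximizing a strongly convex function over a truncated simplex, with five kinds of extreme points to consider. An induction then keeps the residuals of the vertices already found small, and those of the other vertices well conditioned. Arora et al.\ \cite{arora} analyze an affine variant by induction, using perturbation bounds for volumes.

Jin et al.\ \cite{jin} organize the induction around simplicial neighborhoods of the vertices, and Shi, Imai and Zhang \cite{shi} recently followed the same plan. Barbarino and Gillis \cite{bg} give a counterexample to the singular value dependence claimed in \cite{jin}. They also sharpen the analysis of the first step and of the case $K=2$, and show that the error bound of \cite{gv} is tight for $K\ge3$.

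We keep one idea common to these works: a convex combination of nearly maximal length must put most of its weight on nearby points. We also measure noise by a two-sided distance condition, much as in \cite{jin}. To our knowledge, the counting argument that replaces the induction is new.

\section{Proposed Approach}

\noindent{\bf Problem Formulation.}
For $\ell\ne m$, the joint distribution of $(X_m,X_\ell)$ is the matrix $\R_{m,\ell}=\A_m\D\A_\ell^\top$. Let $\mathcal S_{m,\ell}$ be the set of items labeled by both annotators, and let $X_m^{(i)}$ be the response of annotator $m$ to item $i$. The empirical version of $\R_{m,\ell}$ is
\[
\widehat\R_{m,\ell}=\frac1{|\mathcal S_{m,\ell}|}\sum_{i\in\mathcal S_{m,\ell}}\bm e_{X_m^{(i)}}\bm e_{X_\ell^{(i)}}^\top ,
\]
where $\bm e_k$ is the $k$th coordinate vector. Fix $m$, and call the annotators $m_1,\ldots,m_T$ who share items with $m$ its \emph{partners}. The task is to estimate $\A_m$ from
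\[
\widehat{\bm Z}_m=[\widehat\R_{m,m_1},\ldots,\widehat\R_{m,m_T}].
\]

\noindent{\bf The Algebraic Algorithm.}
Given a finite set $\mathcal X$ of vectors, SPA selects
\begin{equation}\label{eq:spa}
\boxed{\ \y_t\in\arg\max_{\x\in\mathcal X}\|\bP_t\x\|,\qquad t=1,\ldots,K,\ }
\end{equation}
where $\bP_t$ is the orthogonal projector onto $\{\y_1,\ldots,\y_{t-1}\}^\perp$ and $\bP_1=\bm I$. Ties are broken arbitrarily. The estimator of \cite{ifkh} takes for $\mathcal X$ the columns of $\widehat{\bm Z}_m$, scaled to unit $\ell_1$ norm, and returns $\widehat\A_m=[\y_1,\ldots,\y_K]$.

\begin{Theorem}\label{thm:main}
Let $\D$ and all confusion matrices have rank $K$, and let $m$ share at least $S$ items with each of its $T$ partners. Let $\epsilon\in[0,1]$, and suppose that for each class $k$ some partner $\ell$ satisfies
\begin{equation}\label{eq:expert}
\A_\ell(k,k)\ge(1-\epsilon)\sum_{j=1}^K\A_\ell(k,j).
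\end{equation}
For $\delta\in(0,1)$ and $\eta\in(0,1]$, put
\[
\sigma=\sigma_{\min}(\A_m),\qquad
\rho=\frac{\max_k\bm d(k)}{\min_k\bm d(k)},\qquad
\beta=\sqrt2\,\rho\epsilon+\frac{2\big(1+\sqrt{\ln(T/\delta)}\big)}{\eta\sqrt S}.
\]
Then the following holds with probability greater than $1-\delta$. If every column of $\widehat{\bm Z}_m$ has $\ell_1$ norm at least $\eta$, then
\begin{equation}\label{eq:bound}
\min_{\bm\Pi}\|\widehat\A_m\bm\Pi-\A_m\|_{2,\infty}\le 300\sqrt K\,\beta/\sigma^2,
\end{equation}
where $\bm\Pi$ ranges over permutation matrices. When $\beta\le\sigma^2/(200\sqrt K)$, the right side can be replaced by $161\beta/\sigma^2$.
\end{Theorem}

The proof is in Sec.~\ref{app:main}. To compare with \cite[Theorem~1]{ifkh}, note that $\A_m^\top\one=\one$. Hence $\sigma_{\max}(\A_m)\ge1$ and $1/\sigma\le\kappa(\A_m)$. As in \cite{ifkh}, absorb the additive $1$ into the logarithmic term, say for $\delta\le1/2$. Then \eqref{eq:bound} gives the bound stated there,
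\begin{equation}\label{eq:source}
\mathcal O\!\left(\sqrt K\,\kappa^2(\A_m)\max\left(\sigma_{\max}(\A_m)\,\epsilon,\ \frac{\sqrt{\ln(1/\delta)}}{\eta\sqrt S}\right)\right),
\end{equation}
and does so without their smallness assumption on $\epsilon$. If the hypotheses hold for every annotator, replacing $\delta$ by $\delta/M$ gives the bounds for all $M$ confusion matrices at once.

The implied constant in \eqref{eq:source} is at most an absolute multiple of $\rho+\sqrt{\ln T}$. Neither $\rho$ nor $T$ is displayed in the bound of \cite{ifkh}. The proof there reads \eqref{eq:expert} as a bound on posterior probabilities, which is exact for a uniform prior, and applies a deviation bound for one pair to all pairs. Some dependence on each quantity is necessary: Sec.~\ref{app:examples} shows that \eqref{eq:source} is false if its constant is taken to be absolute.

The deterministic part of the proof also extends the result it replaces. For vertices of length at most one, the theorem of Gillis and Vavasis gives error $\mathcal O(\beta/\sigma^2)$ for noise $\beta$ up to order $\sigma^3/\sqrt K$; see \cite[Theorem~1]{bg}. Lemma~\ref{lem:spa} below gives the same error for noise up to order $\sigma^2/\sqrt K$.

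\section{Enhanced Identifiability}

When \eqref{eq:expert} fails, Ibrahim et al.\ propose to fit all available co-occurrence matrices together. One seeks column-stochastic $K\times K$ matrices $\widetilde\A_m$ and a probability vector $\widetilde{\bm d}$, with $\widetilde\D={\rm Diag}(\widetilde{\bm d})$, such that
\begin{equation}\label{eq:coupled}
\boxed{\ \R_{m,\ell}=\widetilde\A_m\widetilde\D\widetilde\A_\ell^\top\quad\text{for every available pair }(m,\ell).\ }
\end{equation}
Uniqueness is governed by a condition of Huang, Sidiropoulos and Swami \cite{hss}.

\begin{Def}\label{def:ssc}
Let $\mathcal C=\{\x:\one^\top\x\ge\sqrt{K-1}\,\|\x\|\}$ and $\mathcal C^*=\{\x:\one^\top\x\ge\|\x\|\}$. A nonnegative matrix $\bH$ with $K$ columns is \emph{sufficiently scattered} if (i) the cone generated by its rows contains $\mathcal C$, and (ii) every $\q$ on the boundary of $\mathcal C^*$ with $\bH\q\ge\bm0$ is a nonnegative multiple of a coordinate vector.
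\end{Def}

\begin{Theorem}[{\cite[Theorem~3]{ifkh}}]\label{thm:ssc}
Let $\D$ and all confusion matrices have rank $K$. Let $\mathcal P_1,\mathcal P_2$ be disjoint sets of annotators, and form $\bH_i$ by stacking the matrices $\A_m$, $m\in\mathcal P_i$, vertically. Suppose that $\bH_1$ and $\bH_2$ are sufficiently scattered, that all pairs in $\mathcal P_1\times\mathcal P_2$ are available, and that every other annotator forms an available pair with a member of $\mathcal P_1\cup\mathcal P_2$. Then for each solution of \eqref{eq:coupled} there is a permutation matrix $\bm\Pi$ with $\widetilde\D=\bm\Pi^\top\D\bm\Pi$ and $\widetilde\A_m=\A_m\bm\Pi$ for all $m$.
\end{Theorem}

The proof in \cite{ifkh} applies the uniqueness theorem of \cite{hss} to the matrices $\bH_i\D^{1/2}$. This needs those matrices to be sufficiently scattered, whereas rescaling columns generally changes the cone of the rows. The proof in Sec.~\ref{app:ssc} leaves $\D$ in place and takes a trace. It is a weighted form of the Cauchy-Schwarz argument of \cite{hss}, and it begins with the standard change of basis used, for example, in \cite[Theorem~4.2]{sbg}.

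\section{Conclusion}

The finite-sample guarantee for learning confusion matrices from pairs follows from one concentration inequality and a count of vertices. The count uses the conditioning of the true confusion matrix once, and never that of a perturbed matrix. Since Lemma~\ref{lem:spa} does not refer to crowdsourcing, it is available in other applications of SPA to noisy simplices.

\appendix
\bigskip
\begin{center}{\bf Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Robustness of SPA}\label{app:spa}

\begin{Lemma}\label{lem:spa}
Let $\A=[\ba_1,\ldots,\ba_K]$ have full column rank and smallest singular value $\sigma$. Suppose that its columns and the finite set $\mathcal X$ lie in the Euclidean unit ball, and that for some $0\le\beta\le\sigma^2/(200\sqrt K)$:
\begin{itemize}
\item[(a)] every point of $\mathcal X$ is within $\beta$ of the convex hull of $\ba_1,\ldots,\ba_K$;
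\item[(b)] every $\ba_k$ is within $\beta$ of a point of $\mathcal X$.
\end{itemize}
Then there is a permutation $\pi$ such that the output of \eqref{eq:spa} satisfies $\|\y_t-\ba_{\pi(t)}\|\le161\beta/\sigma^2$ for all $t$.
\end{Lemma}

\begin{proof}
Note that $\sigma\le1$, and put $\tau=80\beta/\sigma^2\le0.4/\sqrt K$. By (a), we can write $\y_t=\sum_kh_t(k)\ba_k+\bm\xi_t$, where $h_t$ is a probability vector and $\|\bm\xi_t\|\le\beta$. Let $r_t=\|\bP_t\y_t\|\le1$ be the $t$th pivot. By (b) and the choice of $\y_t$,
\begin{equation}\label{eq:greedy}
\|\bP_t\ba_k\|\le r_t+\beta\qquad\text{for all }t,k.
\end{equation}
Define the set of candidates at step $t$ by
\[
\G_t=\{k:\ \|\bP_t(\ba_k-\y_t)\|<\sigma/4\}.
\]

\emph{Step 1: each $\G_t$ is nonempty.} Expanding the square and using \eqref{eq:greedy},
\begin{align*}
\sum_kh_t(k)\|\bP_t(\ba_k-\y_t)\|^2
&=\sum_kh_t(k)\|\bP_t\ba_k\|^2-r_t^2+2\langle\bm\xi_t,\bP_t\y_t\rangle\\
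&\le4r_t\beta+\beta^2\le5\beta .
\end{align*}
By Markov's inequality, $h_t$ has mass at most $\tau<1$ outside $\G_t$, so $\G_t\ne\emptyset$. Moreover, since $\ba_k-\y_t=\sum_{j\ne k}h_t(j)(\ba_k-\ba_j)-\bm\xi_t$,
\begin{equation}\label{eq:single}
\G_t=\{k\}\quad\Longrightarrow\quad
\|\bP_s(\ba_k-\y_t)\|\le2\tau\max_j\|\bP_s\ba_j\|+\beta\quad\text{for all }s.
\end{equation}

\emph{Step 2: the sets are disjoint while the pivots are large.} Let $n\le K$ be the largest integer such that $r_1,\ldots,r_n\ge\sigma/2$. For $s<t\le n$ we have $\bP_t\y_s=\bm0$ and $\bP_t=\bP_t\bP_s$. An index $k\in\G_s\cap\G_t$ would therefore give
\[
r_t=\|\bP_t(\y_t-\y_s)\|\le\|\bP_t(\y_t-\ba_k)\|+\|\bP_s(\ba_k-\y_s)\|<\sigma/2 .
\]
Hence $\G_1,\ldots,\G_n$ are disjoint. If $n=K$, the pigeonhole principle gives $\G_t=\{\pi(t)\}$ for a permutation $\pi$. Then \eqref{eq:single} with $s=1$ gives $\|\y_t-\ba_{\pi(t)}\|\le2\tau+\beta\le161\beta/\sigma^2$, as required.

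\smallskip
\emph{Step 3: all pivots are large.} Suppose that $n<K$, and let $\bP=\bP_{n+1}$. Since $r_{n+1}<\sigma/2$, \eqref{eq:greedy} gives $\|\bP\ba_k\|\le0.6\sigma$ for every $k$. Call $k$ \emph{matched} if $\G_t=\{k\}$ for some $t\le n$. In that case $\bP\y_t=\bm0$, and \eqref{eq:single} gives
\[
\|\bP\ba_k\|\le1.2\tau\sigma+\beta\le\sigma/(2\sqrt K).
\]
If $c$ indices are matched, then $c+2(n-c)\le K$, because the $n$ sets are nonempty and disjoint. So the number $K-c$ of unmatched indices is at most $2(K-n)$. Summing over columns,
\[
\|\bP\A\|_F^2\le\sigma^2/4+2(K-n)(0.6\sigma)^2<(K-n)\sigma^2 .
\]
On the other hand, the vectors $\bm v$ with $\A\bm v\perp\y_1,\ldots,\y_n$ form a subspace of dimension at least $K-n$, on which $\|\bP\A\bm v\|=\|\A\bm v\|\ge\sigma\|\bm v\|$. Summing over an orthonormal basis of this subspace gives $\|\bP\A\|_F^2\ge(K-n)\sigma^2$, a contradiction.
\end{proof}

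\subsection{Proof of the Theorem}

We use McDiarmid's inequality \cite{mcdiarmid}: if $f$ is a function of $N$ independent variables, and changing any one of them changes $f$ by at most $b$, then $\Prob(f\ge\mathbb Ef+u)\le\exp(-2u^2/(Nb^2))$ for $u>0$. Applying it to the norm of an empirical average is a standard device; see, e.g., \cite{hkz}. We also use that any two probability vectors are at distance at most $\sqrt2$.

Let $\ba_1,\ldots,\ba_K$ be the columns of $\A_m$. For a partner $\ell$, the rank assumptions give $\Prob(X_\ell=j)>0$ for all $j$. The distribution of $X_m$ given $X_\ell=j$ is the convex combination
\[
\x_{\ell,j}=\sum_k\Prob(Y=k\mid X_\ell=j)\,\ba_k .
\]
If $\ell$ satisfies \eqref{eq:expert} for class $k$, then
\begin{equation}\label{eq:anchor}
\|\x_{\ell,k}-\ba_k\|\le\sqrt2\,\Prob(Y\ne k\mid X_\ell=k)
=\sqrt2\,\frac{\sum_{j\ne k}\bm d(j)\A_\ell(k,j)}{\sum_j\bm d(j)\A_\ell(k,j)}\le\sqrt2\,\rho\epsilon .
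\end{equation}

For the sampling error, let $N=|\mathcal S_{m,\ell}|\ge S$ and
\[
\bm W_\ell=\frac1N\sum_{i\in\mathcal S_{m,\ell}}\Big(\bm e_{X_m^{(i)}}-\x_{\ell,X_\ell^{(i)}}\Big)\bm e_{X_\ell^{(i)}}^\top .
\]
The summands are independent, have mean zero, and have Frobenius norm at most $\sqrt2$. Hence $\mathbb E\|\bm W_\ell\|_F\le(\mathbb E\|\bm W_\ell\|_F^2)^{1/2}\le\sqrt{2/S}$, and McDiarmid's inequality with $b=2\sqrt2/N$ gives
\[
\Prob\big(\|\bm W_\ell\|_F\ge\sqrt{2/S}+u\big)\le e^{-Su^2/4}.
\]
By a union bound, with probability greater than $1-\delta$ all $T$ partners satisfy
\[
\|\bm W_\ell\|_F\le w:=2\big(1+\sqrt{\ln(T/\delta)}\big)/\sqrt S .
\]
The $j$th column of $\bm W_\ell$ is exactly $\widehat\R_{m,\ell}(:,j)-\|\widehat\R_{m,\ell}(:,j)\|_1\,\x_{\ell,j}$. Dividing by $\|\widehat\R_{m,\ell}(:,j)\|_1\ge\eta$ shows that the normalized $j$th column of $\widehat\R_{m,\ell}$ is within $w/\eta$ of $\x_{\ell,j}$.

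Together with \eqref{eq:anchor}, this gives (a) and (b) of Lemma~\ref{lem:spa} with $\beta=\sqrt2\rho\epsilon+w/\eta$. The vertices and the normalized columns are probability vectors, so they lie in the unit ball. If $\beta\le\sigma^2/(200\sqrt K)$, the lemma bounds the error by $161\beta/\sigma^2$. Otherwise the error is at most $\sqrt2<300\sqrt K\beta/\sigma^2$. \qed

\section{Proof of Theorem~\ref{thm:ssc}}\label{app:ssc}

Take a solution of \eqref{eq:coupled}, and stack its matrices to form $\widetilde\bH_1$ and $\widetilde\bH_2$. Then
\[
\bH_1\D\bH_2^\top=\widetilde\bH_1\widetilde\D\widetilde\bH_2^\top .
\]
The left side has rank $K$. Thus all $\widetilde{\bm d}(k)$ are positive, $\widetilde\bH_i=\bH_i\Q_i$ for invertible matrices $\Q_i$, and $\D=\Q_1\widetilde\D\Q_2^\top$. All columns of $\bH_i$ and $\widetilde\bH_i$ sum to $|\mathcal P_i|$, so every column $\q$ of $\Q_i$ satisfies $\one^\top\q=1$. It also satisfies $\bH_i\q\ge\bm0$.

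We claim that $a=\|\q\|\le1$. The vector $\x=a\one-\q$ lies in $\mathcal C$, because
\[
\one^\top\x=Ka-1\ge\sqrt K-1\ge0,\qquad(\one^\top\x)^2-(K-1)\|\x\|^2=(a-1)^2 .
\]
By Definition~\ref{def:ssc}(i), $\x$ is a nonnegative combination of the rows of $\bH_i$. Hence $0\le\x^\top\q=a-a^2$, which proves the claim.

Now take the trace:
\[
1={\rm tr}\,\D=\sum_k\widetilde{\bm d}(k)\,\big\langle\Q_1(:,k),\Q_2(:,k)\big\rangle .
\]
The weights are positive and sum to one, and each inner product is at most one. So every inner product equals one, which forces $\Q_1=\Q_2$ with columns of unit length. Each column has $\one^\top\q=\|\q\|=1$, so it lies on the boundary of $\mathcal C^*$ and is a coordinate vector by Definition~\ref{def:ssc}(ii). Being invertible, $\Q_1=\Q_2$ is a permutation matrix $\bm\Pi$. This proves the assertion for $\widetilde\D$ and for the annotators in $\mathcal P_1\cup\mathcal P_2$.

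Any other annotator $m$ forms an available pair with some $\ell\in\mathcal P_1\cup\mathcal P_2$, and
\[
\A_m\D\A_\ell^\top=\widetilde\A_m\widetilde\D\widetilde\A_\ell^\top=\widetilde\A_m\bm\Pi^\top\D\A_\ell^\top .
\]
Cancelling the invertible matrix $\D\A_\ell^\top$ gives $\widetilde\A_m=\A_m\bm\Pi$. \qed

\section{Dependence on the Prior and the Number of Partners}\label{app:examples}

The two examples below are not used in the proofs. They show that the constant in \eqref{eq:source} cannot be independent of $\rho$ or of $T$, even when $K=2$ and $\delta=1/2$.

\medskip
\noindent{\bf The Prior.}
Let $0<\epsilon<1/2$, $\bm d=(\epsilon,1-\epsilon)^\top$ and $\A_m=\bm I$. Take one partner $\ell$, who errs with probability $\epsilon$ on either class. Then \eqref{eq:expert} holds, and
\[
\R_{m,\ell}=\begin{bmatrix}\epsilon(1-\epsilon)&\epsilon^2\\ \epsilon(1-\epsilon)&(1-\epsilon)^2\end{bmatrix}.
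\]
Both column sums exceed $\eta=\epsilon$, and both normalized columns are at distance at least $1/\sqrt2$ from the vertex $\bm e_1$. As $S\to\infty$, with probability tending to one the condition on $\eta$ holds and the error exceeds $1/2$. The expression inside \eqref{eq:source} tends to $\sqrt2\,\epsilon$, which can be arbitrarily small.

\medskip
\noindent{\bf The Number of Partners.}
Let the prior be uniform, and let annotator $m$ err with probability $1/4$ on either class. Take $T$ perfect partners, so that $\epsilon=0$, and give them disjoint batches of $S$ items. Fix $T$ and $\eta=1/4$, and let $S\to\infty$. The condition on $\eta$ holds with probability tending to one.

Write the first entry of the normalized first column of $\widehat\R_{m,\ell}$ as $3/4+g_\ell/\sqrt S$. By the central limit theorem, the $g_\ell$ converge in distribution to independent $\mathcal N(0,3/8)$ variables. The length of $(p,1-p)$ increases with $|p-1/2|$, so the first vector chosen by SPA has $|p-1/2|\ge1/4+\max_\ell g_\ell/\sqrt S$. Its distance from either column of $\A_m$ is therefore at least $\max_\ell g_\ell/\sqrt S$. For any constant $C$,
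\[
\liminf_{S\to\infty}\Prob\big(\text{error}>C/\sqrt S\big)\ge1-\Prob\big(\mathcal N(0,3/8)\le C\big)^T ,
\]
and the right side exceeds $1/2$ for large $T$. The expression inside \eqref{eq:source} is a fixed multiple of $1/\sqrt S$, so its constant must grow with $T$.

\begin{thebibliography}{99}

\bibitem{araujo}
Ara\'ujo, M.~C.~U., Saldanha, T.~C.~B., Galv\~ao, R.~K.~H., Yoneyama, T., Chame, H.~C., and Visani, V.
The successive projections algorithm for variable selection in spectroscopic multicomponent analysis.
\emph{Chemometrics and Intelligent Laboratory Systems}, 57(2):65--73, 2001.

\bibitem{arora}
Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y., and Zhu, M.
A practical algorithm for topic modeling with provable guarantees.
In \emph{Proceedings of ICML}, 2013.

\bibitem{bg}
Barbarino, G. and Gillis, N.
On the robustness of the successive projection algorithm.
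\emph{SIAM J. Matrix Anal. Appl.}, 46(3):2140--2170, 2025. Numbering as in arXiv:2411.16195.

\bibitem{ds}
Dawid, A.~P. and Skene, A.~M.
Maximum likelihood estimation of observer error-rates using the EM algorithm.
\emph{Applied Statistics}, 28(1):20--28, 1979.

\bibitem{gv}
Gillis, N. and Vavasis, S.~A.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36(4):698--714, 2014.

\bibitem{hkz}
Hsu, D., Kakade, S.~M., and Zhang, T.
A spectral algorithm for learning hidden Markov models.
\emph{J. Comput. Syst. Sci.}, 78(5):1460--1480, 2012.

\bibitem{hss}
Huang, K., Sidiropoulos, N.~D., and Swami, A.
Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition.
\emph{IEEE Trans. Signal Process.}, 62(1):211--224, 2014.

\bibitem{ifkh}
Ibrahim, S., Fu, X., Kargas, N., and Huang, K.
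Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms.
arXiv:1909.12325, 2019.

\bibitem{jin}
Jin, J., Ke, Z.~T., Moryoussef, G., Tang, J., and Wang, J.
Improved algorithm and bounds for successive projection.
In \emph{Proceedings of ICLR}, 2024.

\bibitem{mcdiarmid}
McDiarmid, C.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pp.\ 148--188. Cambridge University Press, 1989.

\bibitem{sbg}
Saha, S., Barbarino, G., and Gillis, N.
Identifiability of nonnegative Tucker decompositions, Part I: Theory.
arXiv:2505.12713, 2025.

\bibitem{shi}
Shi, W., Imai, K., and Zhang, Y.
Privacy-preserving meta-analysis through low-rank basis hunting.
arXiv:2604.23847, 2026.

\bibitem{traganitis}
Traganitis, P.~A., Pag\`es-Zamora, A., and Giannakis, G.~B.
Blind multiclass ensemble classification.
\emph{IEEE Trans. Signal Process.}, 66(18):4737--4752, 2018.

\bibitem{zhang}
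Zhang, Y., Chen, X., Zhou, D., and Jordan, M.~I.
Spectral methods meet EM: A provably optimal algorithm for crowdsourcing.
In \emph{Advances in Neural Information Processing Systems}, pp.\ 1260--1268, 2014.

\end{thebibliography}
\end{document}
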